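# A Short Proof of Decoder Failure on Absorbing Sets Joined by Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris, Pllaha, and Kelley showed that absorbing sets can defeat syndrome-based Gallager-B decoding of quantum LDPC codes without any symmetry being present. Their most general theorem concerns disjoint absorbing sets that are joined by trees and whose even degree checks have no outside neighbors. If one of the sets is in error, its syndrome is nonzero, and each tree contains at most one unsatisfied check, then the syndrome is never matched. Here messages outside the configuration are assumed correct, and the trees are taken to be disjoint outside the absorbing sets; an example shows that neither convention can be dropped. We prove this theorem by following a single nonzero message backward in time. The argument treats the absorbing sets and the trees together and has no cases. It also yields their theorems on absorbing sets with an odd degree check, on acyclic absorbing sets, and on unions of two absorbing sets.

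## I. Introduction

Quantum low density parity check (QLDPC) codes can be decoded by passing messages along the edges of a sparse graph. These decoders are fast, but certain small subgraphs prevent them from ever reproducing the measured syndrome. For classical codes, the harmful subgraphs are described by trapping sets [2] and absorbing sets [3]. For quantum codes, Raveendran and Vasić [4] found a further obstruction, the symmetric stabilizers, which split into isomorphic parts with a common syndrome.

Morris, Pllaha, and Kelley [1] showed that for the Gallager-B decoder, absorbing sets cause failure whether or not the parts are isomorphic. They begin with a single absorbing set [1, Thm. 4] and continue with unions of two [1, Thms. 11, 13] and with pairs joined by paths or trees [1, Thms. 14, 16–18]. The sequence ends with their theorem on a partition of many absorbing sets [1, Thm. 19], which we regard as the main theorem. Their proofs run the decoder forward on each configuration. Trees require a second step, which is a case analysis on branches in [1, Thm. 7] and a brief appeal to acyclicity in [1, Thms. 17–19].

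We run the decoder backward instead. Every message equal to 1 can be traced to an unsatisfied check along a walk that never reverses a step, and the walk can be chosen to avoid the absorbing sets. Such a walk cannot return to its starting point in a tree. Hence the only unsatisfied check of a tree never receives a 1, and so it is never matched. This argument is Theorem 1. All nine theorems just cited follow by checking its hypotheses, under the conventions stated in the abstract. No result of [1], or of any other paper, is used in the proofs.

The ingredients have precedents. Tracing a message into the past underlies Wiberg's computation trees [5] and the witnesses that Korada and Urbanke [6] construct for bad Gallager-B messages. Our walk is one suitably chosen branch of such a witness. The fact that absorbing sets of the above kind send only zeros is observed in [1]. The majority count behind it also appears in the fixed point criterion of Chilappagari and Vasić [7, Thm. 1], who credit [2]. That count alone is essentially the proof of [1, Thms. 4, 11], so for those two results we gain only brevity. Our contribution is to use the count to steer the walk, so that one argument settles the absorbing sets and the trees.

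Section II fixes the decoder and the notation, and Section III contains the tracing argument. Section IV applies it to a single absorbing set. Section V proves the main theorem and discusses its conventions. Section VI concludes.

## II. Preliminaries

### A. Tanner graphs and absorbing sets

As in [1], we decode one error type of a CSS code at a time. The data are therefore a binary parity check matrix and its Tanner graph $\mathcal G=(V,W;E)$, with variable nodes $V$ and check nodes $W$. Neighborhoods in $\mathcal G$ are denoted by $\mathcal N(\cdot)$.

For $\mathcal A\subseteq V$, let $\mathcal G_{\mathcal A}$ be the subgraph induced by $\mathcal A\cup\mathcal N(\mathcal A)$. Its checks of odd and even degree form the sets $\mathcal O_{\mathcal A}$ and $\mathcal E_{\mathcal A}$. When $\mathcal F\subseteq V$ is the set of nodes in error, the input syndrome $\sigma$ is the indicator vector of $\mathcal O_{\mathcal F}$. A check $c$ is *unsatisfied* if $\sigma_c=1$ and *satisfied* otherwise.

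**Definition 1.** A nonempty set $\mathcal A\subseteq V$ is an *$(a,b)$-absorbing set* if $|\mathcal A|=a$, $|\mathcal O_{\mathcal A}|=b$, and more than half of the checks adjacent to each $v\in\mathcal A$ lie in $\mathcal E_{\mathcal A}$.

A walk $p_0,p_1,\dots,p_m$ is *non-backtracking* if $p_{j+1}\ne p_{j-1}$ for $0<j<m$. In a tree, such a walk is a path.

### B. Syndrome-based Gallager-B decoding

Let $\operatorname{maj}$ return 1 if more than half of its arguments are 1, and 0 otherwise. Thus a tie or an empty list gives 0. The decoder of [1] starts from $x^0_{v\to c}=0$ on every edge and computes, for $\ell\ge1$,

$$y^\ell_{c\to v}=\sigma_c+\sum_{u\in\mathcal N(c)\setminus\{v\}}x^{\ell-1}_{u\to c}\pmod 2,\tag{1}$$

$$x^\ell_{v\to c}=\operatorname{maj}\big(y^\ell_{d\to v}:d\in\mathcal N(v)\setminus\{c\}\big).\tag{2}$$

Its estimates of the error and of the syndrome are

$$\hat e^\ell_v=\operatorname{maj}\big(y^\ell_{d\to v}:d\in\mathcal N(v)\big),\qquad \hat\sigma^\ell_c=\sum_{v\in\mathcal N(c)}x^\ell_{v\to c}\pmod 2.$$

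It halts when $\hat\sigma^\ell=\sigma$.

The standing convention of [1, Sec. III] is that messages outside the configuration under study are correct. Accordingly, for a subgraph $\mathcal H$ containing $\mathcal G_{\mathcal F}$, *decoding on $\mathcal H$* means that messages on edges outside $\mathcal H$ are held at their correct value, which is 0. The case $\mathcal H=\mathcal G$ is the unmodified decoder.

Suppose that an unsatisfied check $c$ never receives a 1. Then $\hat\sigma^\ell_c=0\neq\sigma_c$ for all $\ell$, so the decoder never halts and $c$ is not eventually correct. In the terminology of [1, Def. 3], $\mathcal F$ is then *failure inducing* and the variable nodes of $\mathcal H$ form a *trapping set*. Every failure below is of this kind.

## III. Tracing a Message Backward

Fix the error, the subgraph $\mathcal H$ on which we decode, and a set $U$ of variable nodes of $\mathcal H$.

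**Definition 2.** A check is *internal* to $U$ if it is satisfied and all of its neighbors lie in $U$. The set $U$ is *sealed* if more than half of the checks adjacent to each $v\in U$ are internal. In particular, the empty set is sealed.

**Theorem 1.** *Let $U$ be sealed.*

*(a) No node of $U$ and no internal check ever sends a 1.*

*(b) Let $c$ be a check whose component in $\mathcal H-U$ is a tree containing no unsatisfied check other than possibly $c$. Then $c$ never receives a 1.*

*Proof.* By (1) and (2), a node that is not an unsatisfied check sends a 1 only if it has just received a 1 from a different neighbor. At a node of $U$, this neighbor can be chosen internal, because internal checks cast at least half of the votes in (2) and more than half of those votes are 1.

Starting from the recipient of any 1, trace the message back by this rule. The result is a non-backtracking walk in $\mathcal H$. It runs backward in time, so it must stop, and it can stop only at an unsatisfied check. Hence no sender along the walk is in $U$ or is internal, for from there on the walk would alternate between $U$ and internal checks and could not stop. This proves (a).

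If the recipient were $c$, the walk would therefore stay in the tree and end at $c$. But a non-backtracking walk in a tree does not return to its starting point. This proves (b). ∎

## IV. Absorbing Sets in Isolation

In this section, as in [1, Sec. IV], the Tanner graph is the absorbing set graph itself, so that $\mathcal H=\mathcal G=\mathcal G_{\mathcal A}$. The two results come from the two extreme choices of $U$.

**Theorem 2** ([1, Thm. 4]). *An $(a,b)$-absorbing set $\mathcal A$ with $b\ge1$ is failure inducing on $\mathcal G_{\mathcal A}$. When $\mathcal A$ is in error, the estimated syndrome is $\vec 0$ at every iteration.*

*Proof.* The checks of $\mathcal E_{\mathcal A}$ are internal to $U=\mathcal A$, so $U$ is sealed. By Theorem 1(a), $\hat\sigma^\ell=\vec0\ne\sigma$ for all $\ell$. ∎

**Theorem 3** ([1, Thm. 7]). *An $(a,0)$-absorbing set $\mathcal A$ whose graph is acyclic is a trapping set on $\mathcal G_{\mathcal A}$.*

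*Proof.* The forest $\mathcal G_{\mathcal A}$ has an edge, hence a leaf. All checks have even degree, so this leaf is a variable node $v$. The error $\{v\}$ has exactly one unsatisfied check, and Theorem 1(b) applies to it with $U=\emptyset$. ∎

## V. Absorbing Sets Inside Larger Graphs

### A. Two absorbing sets with a common syndrome

The next result is the one used in [1] to remove the isomorphism condition from symmetric stabilizers. It concerns the unmodified decoder on $\mathcal G$.

**Theorem 4** ([1, Thm. 11]). *Let $\mathcal A$ be an $(a,0)$-absorbing set in $\mathcal G$ with $\mathcal N(c)\subseteq\mathcal A$ for all $c\in\mathcal N(\mathcal A)$. Suppose that $\mathcal A$ is the disjoint union of an $(a_1,b)$-absorbing set $\mathcal A_1$ and an $(a_2,b)$-absorbing set $\mathcal A_2$, where $b\ge1$. Then $\mathcal A_1$ and $\mathcal A_2$ are failure inducing.*

*Proof.* Since $\mathcal A$ has zero syndrome, $\mathcal A_1$ and $\mathcal A_2$ have the same nonzero syndrome. Whichever is in error, the checks of $\mathcal E_{\mathcal A_1}\cup\mathcal E_{\mathcal A_2}$ are thus internal to $U=\mathcal A$, and $U$ is sealed. Each unsatisfied check has all of its neighbors in $U$, so by Theorem 1(a) it never receives a 1. ∎

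### B. Many absorbing sets joined by trees

We now prove the main theorem.

**Theorem 5** ([1, Thm. 19]). *Let $\mathcal A_1,\dots,\mathcal A_k$ be pairwise disjoint absorbing sets in $\mathcal G$, with union $U$ and with $\mathcal O_{\mathcal A_1}\ne\emptyset$. Suppose that $\mathcal N(c)\subseteq\mathcal A_i$ for every $i$ and every $c\in\mathcal E_{\mathcal A_i}$. Let $\mathcal H$ be the union of $\mathcal G_{\mathcal A_1},\dots,\mathcal G_{\mathcal A_k}$ and a collection of trees in $\mathcal G$. Suppose that the trees are pairwise disjoint outside $U$ and that each contains at most one check of $\mathcal O_{\mathcal A_1}$.*

*Then $\mathcal A_1$ is failure inducing for decoding on $\mathcal H$. Indeed, when $\mathcal A_1$ is in error, every check of $\mathcal O_{\mathcal A_1}$ is mismatched at every iteration.*

*Proof.* A check of $\mathcal E_{\mathcal A_i}$ has an even number of neighbors, all in $\mathcal A_i$, and either all or none of them are in error. It is therefore internal to $U$, so $U$ is sealed.

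Let $c\in\mathcal O_{\mathcal A_1}$. Deleting $U$ removes every edge of every $\mathcal G_{\mathcal A_i}$ and separates the trees from one another. The component of $c$ in $\mathcal H-U$ is thus $\{c\}$ or a subtree of a single tree, and $c$ is its only unsatisfied check. Apply Theorem 1(b). ∎

**Remark 1.** The statement in [1] also requires every $\mathcal A_i$ to have an odd degree check, and the leaves of each tree to be variable nodes spread over at least two of the absorbing sets. Neither requirement is needed. It asks for exactly one check of $\mathcal O_{\mathcal A_1}$ in each tree incident to $\mathcal A_1$. One such tree suffices: if it is disjoint from the other trees outside $U$, the proof applies to its unsatisfied check whatever the other trees look like.

**Remark 2.** The case $k=2$ contains the intermediate results of [1].

- The empty collection of trees gives [1, Thm. 13], even without the hypothesis $\mathcal O_{\mathcal A_1}\cap\mathcal O_{\mathcal A_2}\neq\emptyset$.
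- Paths from $\mathcal A_1$ to $\mathcal A_2$ give [1, Thms. 14, 16]. As in the proof in [1], the interior nodes of the paths have degree two in $\mathcal H$. The paths are then disjoint outside $U$, and each has exactly one check adjacent to $\mathcal A_1$.
- One tree, or several disjoint trees, gives [1, Thms. 17, 18].

### C. The two conventions

Theorem 5 makes explicit two conventions that are not written in the statement of [1, Thm. 19]. The first is that messages outside $\mathcal H$ are correct, which is adopted in [1, Sec. III]. The second is that the trees are disjoint, which is stated in the two-set version [1, Thm. 18] and which we require only outside $U$. If either convention is omitted, the statement is false.

**Example 1.** Let $\mathcal G$ have variable nodes $v_1,v_2,w_1,w_2,u_1,u_2$ and seven checks. Two checks have neighborhood $\{v_1,v_2\}$, two have neighborhood $\{w_1,w_2\}$, and the remaining three are given by

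$$\mathcal N(c_1)=\{v_1,u_1\},\qquad \mathcal N(c_2)=\{v_2,u_2\},\qquad \mathcal N(d)=\{u_1,u_2,w_1\}.$$

Then $\mathcal A_1=\{v_1,v_2\}$ is a $(2,2)$-absorbing set, $\mathcal A_2=\{w_1,w_2\}$ is a $(2,1)$-absorbing set, and their even degree checks have no outside neighbors. For $i=1,2$, the path $P_i=v_i\,c_i\,u_i\,d\,w_1$ joins the two sets and contains exactly one check of $\mathcal O_{\mathcal A_1}=\{c_1,c_2\}$.

Put $\mathcal A_1$ in error and decode on $\mathcal G$. The set $\mathcal A_1\cup\mathcal A_2$ is sealed, so by Theorem 1(a) its nodes always send 0 and are estimated as 0. Hence $c_i$ always sends 1 to $u_i$. In the first iteration, $u_1$ and $u_2$ each send 1 to $d$. In the second, $d$ sends 1 to both, and each $u_i$ sends 1 to both of its checks. Thus $\hat\sigma^2=\sigma$, and the decoder outputs $\{u_1,u_2\}$.

The residual error $\{v_1,v_2,u_1,u_2\}$ is the sum of the rows $c_1$ and $c_2$, so decoding succeeds by the rowspace criterion of [1]. Having zero syndrome, this residual error can also be taken as a stabilizer generator of the opposite type in a CSS code.

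Taking both $P_1$ and $P_2$ as the trees gives $\mathcal H=\mathcal G$, so disjointness cannot be dropped. Taking $P_1$ alone shows that the convention on outside messages cannot be dropped. □

## VI. Concluding Remarks

The failures treated here share one cause: after a sealed set is deleted, some unsatisfied check is left in a tree that contains no other unsatisfied check. The proof of Theorem 1 uses time only through the fact that each message is computed from earlier ones. Its conclusions therefore hold under any update schedule that starts with all messages equal to 0, including serial and layered schedules.

The criterion is sufficient for failure but not necessary. It does not cover the result on cycles in [1, Thm. 8], and we do not address the question raised in [1] of whether every absorbing set is a trapping set.
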